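# Local Steps Can Lock the Basis: Stable Spurious Fixed Points in Federated Dynamical Low-Rank Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee of federated dynamical low-rank training (FeDLRT) controls the gradient only inside the current augmented basis. We show that it cannot be extended to the full gradient, even after excluding a null set of initializations. We consider exact gradients and at least two local steps. For every positive truncation tolerance and arbitrarily small learning rates, we construct least squares problems with condition number arbitrarily close to one on which FeDLRT has stable fixed points arbitrarily far from a rank-one minimizer. The failure persists under small perturbations of the client losses, with or without variance correction. For a relative tolerance, a second example captures half of all rank-one starting directions, provided the start is scaled large enough. With one local step, or after a small change to the client update, every nondegenerate stable fixed point has a small full gradient.

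## 1 Introduction

FeDLRT, proposed by Schotthöfer and Laiu [1], trains a weight matrix in factorized form. The server enlarges the low-rank bases with gradient information, the clients take local steps on a small coefficient matrix, and the server truncates their average with tolerance $\vartheta$.

Theorem 3 of [1] bounds the smallest squared coefficient gradient over $T$ rounds by $O(1/T+\vartheta)$. Its authors interpret this as convergence to a stationary point up to the tolerance, and as exact convergence when the solution has low rank. That interpretation requires the augmentation to eventually find every important direction.

We show that local steps can prevent this permanently. They leave a small residual gradient, which selects the same augmentation in every round. All our results assume exact gradients, and the first four assume at least two local steps.

1. **Stable failure at every rank below $n/2$.** Any such $n\times n$ matrix whose rank is robustly kept by truncation is a stable fixed point for a nearly isotropic quadratic loss with a distant rank-one minimizer (Theorem 1).
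2. **Generic Hessians.** For rank-deficient targets satisfying a mild condition on two singular values, small perturbations of the identity Hessian in almost every direction create spurious stable fixed points of rank one (Theorem 2).
3. **Random initialization.** For a relative tolerance and a sufficiently large uniformly random rank-one start, the failure probability can be at least $0.49$ (Theorem 3).
4. **Simplified variance correction.** This variant of [1] fails even when every client has condition number one (Theorem 4).
5. **A converse.** With one local step, or with one coefficient block excluded from the local steps, nondegenerate stable fixed points have full gradient of order $\vartheta$ divided by the total step (Theorem 5).

## 2 Background and problem statement

**The FeDLRT round.** The goal is to minimize $\mathcal L=\frac1C\sum_{c=1}^C\mathcal L_c$ over $\mathbb R^{n\times n}$. Let $\mathcal M_r$ be the manifold of rank-$r$ matrices, with $r\ge1$. Let $W=USV^\top\in\mathcal M_r$ and $G=\nabla\mathcal L(W)$.

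Following the rank-adaptive scheme of [2, 3], the server forms orthonormal bases $\widetilde U,\widetilde V$ with $\min(2r,n)$ columns, whose spans contain those of $[U\mid GV]$ and $[V\mid G^\top U]$. We call $W$ *regular* if both of these matrices have rank $2r$. Otherwise the bases may be completed in any way. Define

$$\Pi_WX=\widetilde U\widetilde U^\top X\widetilde V\widetilde V^\top .$$

Starting from $X_c^0=W$, each client takes $s_*$ steps

$$X_c^{j+1}=X_c^j-\lambda\Big(\Pi_W\nabla\mathcal L_c(X_c^j)+\Gamma\big(G-\nabla\mathcal L_c(W)\big)\Big). \tag{1}$$

Full variance correction, adapted from FedLin [4], uses $\Gamma=\Pi_W$. The simplified correction uses $\Gamma X=UU^\top XVV^\top$, and the uncorrected method uses $\Gamma=0$. All three coincide for identical clients.

**Truncation.** The server averages $\widehat W=\frac1C\sum_cX_c^{s_*}$. The next iterate $W^+$ is the truncated SVD of least rank with $\|W^+-\widehat W\|\le\vartheta$ in the Frobenius norm. The tolerance is either a positive constant or *relative*, meaning $\vartheta=\tau\|\widehat W\|$ with $0<\tau<1$.

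We call $W^\circ\in\mathcal M_r$ *admissible* if rank $r$ is selected for all matrices near it. For the rules above, this means that $\sigma_r(W^\circ)$ exceeds the tolerance. Theorems 1, 2 and 4 use no other property of the rank selection.

**Traps.** A fixed point $W^\circ\in\mathcal M_r$ is a *trap* if, for each neighborhood of $W^\circ$, all runs started sufficiently close to it in $\mathcal M_r$ keep rank $r$, stay in that neighborhood, and converge. The guarantee in [1] concerns $\|\Pi_WG\|$. We ask how large $G$ itself can be at a trap.

**How does this differ from known obstructions?** Methods based on tangent information can miss a normal component [5], or approach a nonstationary point where the rank drops [6]. Xu et al. [7] attribute failures of dynamical low-rank training to neglected coupling with the discarded singular directions. Liu [8] gives heterogeneous clients whose separate local projections stall at the origin.

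Our examples use a shared adaptive basis and fail from open sets of initial points. They do not need a bad landscape: for positive semidefinite factorizations of sufficient rank, spurious local minima require condition number at least three [9], while our condition numbers tend to one. The traps can lie next to strict saddles, which gradient descent almost surely avoids [10].

It is known that local steps on quadratics optimize a surrogate objective [11, 12], and we use that observation. For identical clients and full matrices, the surrogate has the correct minimizer. The failure here comes from combining it with truncation and basis selection.

## 3 Basis locking in FeDLRT

Our examples have Hessians near the identity, and we take $0<\lambda<1$. This covers the range $s_*\lambda L\le1/12$ analyzed in [1] for $L$-smooth losses. Put

$$\Phi(x)=\lambda\sum_{j=0}^{s_*-1}(1-\lambda x)^j,\qquad h=\Phi(1)=1-(1-\lambda)^{s_*}\in(0,1).$$

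### 3.1 Description of the mechanism

Suppose all clients hold the least squares loss

$$\mathcal L(W)=\tfrac12\langle W-W^*,H(W-W^*)\rangle, \tag{2}$$

where $H$ is a positive definite operator on matrices. Summing (1) gives

$$\widehat W=W-\Phi(\Pi_WH\Pi_W)\,\Pi_WG. \tag{3}$$

The augmented coefficient matrix has four blocks. Three are tangent to $\mathcal M_r$. The fourth, the *corner block*, pairs the new left directions with the new right directions.

For $s_*=1$, $\Phi$ is constant, so the tangent gradient vanishes at a fixed point. For $s_*\ge2$, the operator in (3) can mix the corner block into the other three, where it can cancel a nonzero tangent gradient. If the corner update is below the tolerance, truncation then restores $W$. The remaining tangent gradient fills all augmentation slots again, regardless of the gradient outside their span.

### 3.2 Analysis with any of the three corrections

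**Theorem 1.** *Let $s_*\ge2$ and $0<\varepsilon<1/2$, and let $W^\circ\in\mathcal M_r$ be admissible with $2r<n$. For every $\nu\ge2\|W^\circ\|/\varepsilon$, there is a loss (2) with*

$$\|H-I\|\le2\varepsilon,\qquad \operatorname{rank}W^*=1,\qquad \|W^*\|=\nu,\qquad \langle W^*,W^\circ\rangle=0,$$

*for which $W^\circ$ is a trap when the clients are identical.*

*Moreover, fix $\rho>0$. Suppose all client losses are sufficiently close to $\mathcal L$ in $C^2$ on the unit ball around $W^\circ$. Then every run started in $\mathcal M_r$ sufficiently close to $W^\circ$ converges within distance $\rho$ of it, for any $C$ and any of the three corrections.*

The proof is in Appendix B. The gradient at $W^\circ$ has norm at least $(1-2\varepsilon)\nu$, and $\nu$ is unbounded. Hence no function of the smoothness, condition number, dimension and hyperparameters bounds the limiting gradient for almost every initialization. On the same problem, FedAvg and FedLin reduce to gradient descent and converge linearly.

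The next result shows that traps do not require a tailored Hessian.

**Theorem 2.** *Let $s_*\ge2$ and $\operatorname{rank}W^*<n$. Suppose $W^*$ has a simple singular value $\sigma>0$ whose rank-one component $W^\circ$ is admissible, and another singular value $\nu>0$ with*

$$h(1+2\nu/\sigma)<2.$$

*For almost every self-adjoint operator $\mathcal E$ and all sufficiently small $\varepsilon>0$, identical clients with loss (2) and $H=I+\varepsilon\mathcal E$ have a trap within $O(\varepsilon)$ of $W^\circ$.*

The proof is in Appendix C. If $s_*\lambda\le1/12$, the inequality holds whenever $\nu\le11\sigma$. In particular, $\sigma$ need not be the largest singular value. When it is not, $W^\circ$ is a strict saddle of $\frac12\|W-W^*\|^2$ on $\mathcal M_1$.

Theorems 1 and 2 are local. The following example controls the entire run.

**Theorem 3.** *Let $s_*\ge2$ and $n\ge3$, and fix a relative tolerance $\tau$. Choose $\varepsilon>0$ sufficiently small, and then $\delta>0$ sufficiently small. For any $Z\in\mathbb R^{(n-2)\times(n-2)}$, give every client the loss*

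$$\mathcal L(W)=\tfrac12\|W-W^*\|^2-\tfrac\varepsilon2(W_{11}-1)^2,\qquad
W^*=\begin{pmatrix}1&\delta&0\\ \delta&2\delta^2&0\\0&0&Z\end{pmatrix}. \tag{4}$$

*Let $Y$ have rank one and $Y_{11}>0$. For all sufficiently large $\alpha$, the run started at $\alpha Y$ keeps rank one and converges within $3\delta$ of $e_1e_1^\top$.*

The proof is in Appendix D. The condition number of (4) is $1/(1-\varepsilon)$, and the block $Z$ is missed however large it is.

Take $Y=uv^\top$ with independent uniform unit vectors. By Fatou's lemma, the failure probability has limit inferior at least $1/2$ as $\alpha\to\infty$. For $Y=uu^\top$, it tends to one.

### 3.3 Analysis of the simplified correction

**Theorem 4.** *Let $s_*\ge2$, and let $W^\circ\in\mathcal M_r$ be admissible with $2r<n$. For all sufficiently small $\varepsilon>0$ and every $\nu>0$, there are two clients with Hessians $(1\pm\varepsilon)I$ such that $\|\nabla\mathcal L(W^\circ)\|\ge\nu$ and $W^\circ$ is a trap, both with simplified correction and without correction.*

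The proof is in Appendix B. Here the global Hessian is exactly the identity, and an arbitrarily small client drift locks the basis.

### 3.4 Updates that avoid the lock

Let $\mathcal P_W$ be the orthogonal projection onto the tangent space of $\mathcal M_r$ at $W$. Define a *modified update* by replacing both $\Pi_W$ and $\Gamma$ in (1) with $\mathcal P_W\Pi_W$. Before truncating, the server adds a single step for the corner block:

$$\widehat W=\tfrac1C\textstyle\sum_cX_c^{s_*}-s_*\lambda(I-\mathcal P_W)\Pi_WG.$$

This takes two communication rounds. The tangent correction is determined by the basis gradients, and the corner gradients can accompany the final upload. Treating the corner block separately is also a feature of the parallel integrator in [13].

**Theorem 5.** *Let the client losses be $C^2$, and suppose one of the following holds.*

- *(a) $s_*=1$. Set $\bar h=\lambda$.*
- *(b) Full correction is used and the client Hessians are $a_cI$, with $0<\lambda a_c<1$. Set $\bar h=\frac1C\sum_c\Phi(a_c)$.*
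- *(c) The modified update is used, the clients are $L$-smooth, and $s_*\lambda L\le1/2$. Set $\bar h=s_*\lambda$.*

*Then every fixed point $W^\circ\in\mathcal M_r$ is a critical point of $\mathcal L|_{\mathcal M_r}$. If it is a trap and its Riemannian Hessian is invertible, then*

$$\|\nabla\mathcal L(W^\circ)\|_2\le\vartheta/\bar h.$$

*For a relative tolerance, replace $\vartheta$ by $\tau\|W^\circ\|/(1-\tau)$.*

The proof is in Appendix E. The table compares the cases. Its finite bounds concern nondegenerate traps.

| Update | Client losses | Gradient at traps |
|---|---|---|
| $s_*=1$ | $C^2$ | at most $\vartheta/\lambda$ |
| $s_*\ge2$, full correction | scalar Hessians | at most $\vartheta/\bar h$ |
| $s_*\ge2$, any correction | identical, nearly isotropic | unbounded |
| $s_*\ge2$, simplified or no correction | scalar Hessians | unbounded |
| Modified, $s_*\lambda L\le1/2$ | $C^2$, $L$-smooth | at most $\vartheta/(s_*\lambda)$ |

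**In conclusion,** the restriction to the coefficient gradient in [1] is essential, even for well-conditioned least squares problems with low-rank solutions.

Our results have limits. The neighborhoods in Theorems 1, 2 and 4 may be very small, and Theorem 3 needs a large initialization. We do not treat minibatch noise. Theorem 5 describes stable fixed points and does not assert convergence from almost every start.

## A Notation and auxiliary results

We use the following notation and facts.

- $\|\cdot\|$ is the Frobenius norm of a matrix or the induced norm of an operator on matrices. The spectral norm is $\|\cdot\|_2$.
- $A\otimes B$ is the operator $X\mapsto\langle B,X\rangle A$.
- The rank-$r$ truncated SVD $\mathcal T_r$ is analytic where $\sigma_r>\sigma_{r+1}$. Its derivative at $W\in\mathcal M_r$ is $\mathcal P_W$.
- The projections $\mathcal P_W$ and $\Pi_W$ commute. Both $\mathcal P_WG$ and $W^+-W$ lie in the range of $\Pi_W$.
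- We have $1-x\Phi(x)=(1-\lambda x)^{s_*}$. For $s_*\ge2$, $\Phi'<0$ on $(0,1/\lambda)$, so $\beta:=\Phi(1-\varepsilon)-h>0$.

The first lemma says that contraction is needed only in the directions in which the iteration can move. It is an elementary form of normal attraction to a manifold of fixed points [14].

**Lemma 1.** *Let $A$ be a linear map on $\mathbb R^d$. Let $Q$ be the orthogonal projection onto an $A$-invariant subspace on which $A$ has spectral radius below one. There are $\eta,K>0$ with the following property. Suppose $\Psi$ is $C^1$ on an open ball $B$ and satisfies there*

$$\|D\Psi-A\|\le\eta,\qquad \|(I-Q)(\Psi x-x)\|\le\eta\|\Psi x-x\|. \tag{5}$$

*If $x_0\in B$ and $K\|\Psi x_0-x_0\|<\operatorname{dist}(x_0,\partial B)$, then the orbit of $x_0$ has length at most $K\|\Psi x_0-x_0\|$ and converges to a fixed point in $B$. Every fixed point in $B$ is stable, and nearby orbits converge.*

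*Proof.* Since $AQ=QAQ$, there is a norm $|\cdot|$ in which $|AQ|=q<1$. Write $\Delta_t=x_{t+1}-x_t$. While $x_t,x_{t+1}\in B$, (5) gives

$$\Delta_{t+1}=AQ\Delta_t+O(\eta|\Delta_t|).$$

For small $\eta$, this implies $|\Delta_{t+1}|\le\frac{1+q}2|\Delta_t|$. Summing gives the length bound, which keeps the orbit in $B$ by induction. Near a fixed point the first step is arbitrarily small, which proves the last claim. ∎

**Lemma 2.** *Let the losses be $C^2$, and let $W^\circ\in\mathcal M_r$ be a regular fixed point. Suppose truncation equals $\mathcal T_r$ and is smooth near $\widehat W(W^\circ)$. Let $\mathcal V$ be the range of $\Pi_{W^\circ}$, and assume that:*

- *$\Pi_W=\Pi_{W^\circ}$ for $W\in\mathcal M_r\cap\mathcal V$ near $W^\circ$;*
- *the derivative of the round on $\mathcal M_r\cap\mathcal V$ at $W^\circ$ has spectral radius below one.*

*Then $W^\circ$ is a trap. Under sufficiently small $C^2$ perturbations of the client losses near $W^\circ$ and its local iterates, sufficiently close runs still converge within any prescribed distance of $W^\circ$.*

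*Proof.* Use the chart $x=\mathcal P_{W^\circ}(W-W^\circ)$. By regularity, the round is a $C^1$ map $\Psi$ near $0$. Let $A=D\Psi(0)$, and let $Q$ be the restriction of $\Pi_{W^\circ}$ to the tangent space. The range of $Q$ is the tangent space of $\mathcal M_r\cap\mathcal V$, so $A$ and $Q$ satisfy the hypothesis of Lemma 1.

As $W\to W^\circ$, we have $W^+-W=\Delta x+o(\|\Delta x\|)$ and $\Pi_W\to\Pi_{W^\circ}$. Since $\Pi_W$ fixes $W^+-W$, (5) holds on every sufficiently small ball.

A small $C^2$ perturbation of the losses changes $\Psi$ little in $C^1$ and $\Pi_W$ little in $C^0$, uniformly in the number of clients. So (5) persists, and the first step from a point near $0$ remains small. Lemma 1 gives both claims. ∎

## B Proofs of Theorems 1 and 4

Choose orthonormal coordinates in which $W^\circ=\operatorname{diag}(S,0,0)$, with blocks of sizes $r,r,n-2r$. Let $\mathcal V$ consist of the matrices supported on the leading $2r\times2r$ block. In $\mathcal V$, define the orthonormal pair

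$$J=\frac1{\sqrt{2r}}\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
D=\frac1{\sqrt r}\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

Let $Z=e_ne_n^\top$.

**Proof of Theorem 1.** For a small $\gamma>0$, set

$$E=\frac{J+D}{\sqrt2},\qquad H_0=I-\varepsilon E\otimes E,\qquad G_0=\gamma\big((2h+\beta)D-\beta J\big).$$

With $F=H_0W^\circ-G_0\in\mathcal V$, define

$$H=H_0+\nu^{-1}(F\otimes Z+Z\otimes F),\qquad W^*=\nu Z.$$

For small $\gamma$, we have $\|F\|\le2\|W^\circ\|$. Since $F\perp Z$, it follows that $\|H-I\|\le\varepsilon+\|F\|/\nu\le2\varepsilon$.

For $W\in\mathcal V$,

$$\nabla\mathcal L(W)=G_0+H_0(W-W^\circ)-\big(\nu-\nu^{-1}\langle F,W\rangle\big)Z.$$

Because $\beta>0$, both off-diagonal blocks of $G_0$ are invertible, so $W^\circ$ is regular. The matrix $Z$ annihilates the row and column spaces of every matrix in $\mathcal V$. Hence $\Pi_W$ projects onto $\mathcal V$ for all $W\in\mathcal M_r\cap\mathcal V$ near $W^\circ$.

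We have $\Phi(H_0)=hI+\beta E\otimes E$ and $\langle E,G_0\rangle E=\gamma h(J+D)$. Therefore $\Phi(H_0)G_0=2\gamma h(h+\beta)D$, and for these $W$, (3) becomes

$$\widehat W=W^\circ-2\gamma h(h+\beta)D+(I-\lambda H_0)^{s_*}(W-W^\circ).$$

For small $\gamma$, admissibility shows that truncation at $W=W^\circ$ removes exactly the multiple of $D$. Thus $W^\circ$ is a fixed point, and its local iterates lie in the unit ball around it.

As $\gamma\to0$, the norm of $D\mathcal T_r$ at $\widehat W(W^\circ)$ tends to one. Also,

$$\|(I-\lambda H_0)^{s_*}\|=(1-\lambda+\lambda\varepsilon)^{s_*}<1.$$

The restricted derivative is therefore a contraction for small $\gamma$, and Lemma 2 applies. ∎

**Proof of Theorem 4.** Let $h_\pm=\Phi(1\pm\varepsilon)$, so that $h_->h_+$. Define

$$\mathcal L_\pm(W)=\tfrac{1\pm\varepsilon}2\|W-W^\circ\|^2+\langle\pm\varepsilon h_\mp J-\nu Z,\;W-W^\circ\rangle.$$

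The global gradient at $W^\circ$ is $\frac\varepsilon2(h_--h_+)J-\nu Z$. As before, $W^\circ$ is regular, and $\Pi_W$ is the projection $\Pi$ onto $\mathcal V$ for nearby $W\in\mathcal M_r\cap\mathcal V$. For these $W$,

$$\widehat W=W-\tfrac12\sum_\pm h_\pm\Big(\Pi\nabla\mathcal L_\pm(W)+\Gamma\big(G-\nabla\mathcal L_\pm(W)\big)\Big).$$

At $W^\circ$, the correction vanishes because $\Gamma J=0$. The two remaining terms cancel, so $W^\circ$ is a fixed point.

The displayed expression is independent of $\nu$ and smooth in $(W,\varepsilon)$. At $\varepsilon=0$, it equals $W-h(W-W^\circ)$. The restricted derivative is thus $(1-h)I+O(\varepsilon)$, and Lemma 2 applies. ∎

## C Proof of Theorem 2

Choose coordinates with $W^*=\operatorname{diag}(\sigma,\nu,\dots,0)$ and $W^\circ=\sigma e_1e_1^\top$. Put $N=W^*-W^\circ$. Let $c_0,c_1,c_2$ be the $(1,1)$, $(n,1)$ and $(1,n)$ entries of $\mathcal E(e_ne_n^\top)$. We assume only that $c_1c_2\ne0$, which holds for almost every $\mathcal E$.

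**Rescaling.** Let $x=ae_1e_1^\top+\xi e_1^\top+e_1\zeta^\top$, with $\xi,\zeta\perp e_1$. Associate with $x$ the rank-one matrix $W$ whose first row and column agree with those of $W^\circ+\varepsilon x$. Its singular vectors are

$$u=e_1+\varepsilon\xi/\sigma+O(\varepsilon^2),\qquad v=e_1+\varepsilon\zeta/\sigma+O(\varepsilon^2),$$

and $G=-N+\varepsilon(x-\mathcal EN)+O(\varepsilon^2)$.

After division by $\varepsilon$, the quantities $u^\top Gv$, $(I-uu^\top)Gv$ and $(I-vv^\top)G^\top u$ are analytic in $(x,\varepsilon)$. At $\varepsilon=0$, they equal

$$g_0=a+\text{const},\qquad p=\xi-N\zeta/\sigma+\text{const},\qquad q=\zeta-N\xi/\sigma+\text{const}. \tag{6}$$

This affine map is bijective because $\sigma$ is not a singular value of $N$.

Where $p,q\ne0$, the new unit basis vectors $\bar u,\bar v$ are also analytic. At $\varepsilon=0$, write $p=g_1\bar u$ and $q=g_2\bar v$, with signed $g_1,g_2$. Set

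$$M=\bar u^\top N\bar v,\qquad (Y_0,Y_1,Y_2)=(e_1e_1^\top,\ \bar ue_1^\top,\ e_1\bar v^\top),\qquad k_j=\langle Y_j,\mathcal E(\bar u\bar v^\top)\rangle.$$

Let $h'=-\Phi'(1)>0$. Expanding (3) in the bases $(u,\bar u)$ and $(v,\bar v)$ gives

$$\widehat W-W=\begin{pmatrix}-\varepsilon R_0&-\varepsilon R_2\\-\varepsilon R_1&hM+O(\varepsilon)\end{pmatrix}+O(\varepsilon^2),\qquad R_j=hg_j+h'Mk_j.$$

For small $|M|$, truncation selects rank one. The rescaled round $\Psi_\varepsilon$ then extends analytically to $\varepsilon=0$, with

$$\Psi_0(x)=x-\sum_{j=0}^2\big[(I+O(M))R\big]_jY_j. \tag{7}$$

Here $I+O(M)$ is the derivative of $\mathcal T_1$ at $\operatorname{diag}(\sigma,hM)$, acting on the three tangent entries.

**A fixed point of the limit.** For small $\gamma>0$, prescribe $\bar u$ and $\bar v$ as the normalizations of $e_n+\gamma c_2e_2$ and $e_n+\gamma c_1e_2$. As $\gamma\to0$,

$$k_j\to c_j,\qquad M\sim\nu\gamma^2c_1c_2,\qquad \|N\bar u\|^2\sim\nu^2\gamma^2c_2^2,\qquad \|N\bar v\|^2\sim\nu^2\gamma^2c_1^2.$$

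Set $g_j=-h'Mk_j/h$. Then $g_1,g_2\ne0$, and (6) determines a point $x^\circ$ with these data. There $R=0$, so $\Psi_0(x^\circ)=x^\circ$.

**Stability.** Differentiate at $x^\circ$ in the direction $\sum_j\alpha_jY_j$, and denote derivatives by dots. From (6), $\dot g_j=\alpha_j+O(M)$, and

$$\dot{\bar u}=-\alpha_2\frac{N\bar v-M\bar u}{\sigma g_1},\qquad
\dot{\bar v}=-\alpha_1\frac{N\bar u-M\bar v}{\sigma g_2}.$$

Both vectors are $O(1/\gamma)$, so $M\dot k_j=O(\gamma)$. Furthermore,

$$h'\dot M=\frac h{\sigma M}\left(\alpha_1\frac{\|N\bar u\|^2-M^2}{k_2}+\alpha_2\frac{\|N\bar v\|^2-M^2}{k_1}\right)
\longrightarrow\frac{h\nu}\sigma\left(\frac{\alpha_1}{c_1}+\frac{\alpha_2}{c_2}\right).$$

By (7), $D\Psi_0(x^\circ)$ preserves $\operatorname{span}(Y_0,Y_1,Y_2)$. Its matrix on this space tends to

$$(1-h)I-\frac{h\nu}\sigma\,(c_0,c_1,c_2)^\top(0,c_1^{-1},c_2^{-1}).$$

The eigenvalues are $1-h$, $1-h$ and $1-h(1+2\nu/\sigma)$. All lie in $(-1,1)$. Fix $\gamma$ small enough that the spectral radius is below one.

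**Return to positive $\varepsilon$.** Let $Q$ project onto $\operatorname{span}(Y_0,Y_1,Y_2)$ at $x^\circ$. We have $W^+-W=\varepsilon\Delta x+O(\varepsilon^2\|\Delta x\|)$, and this step is fixed by $\Pi_W$, which is continuous in $(x,\varepsilon)$.

Thus $\Psi_\varepsilon$ satisfies (5) on a fixed small ball around $x^\circ$ for all small $\varepsilon$. Since $\Psi_\varepsilon x^\circ\to x^\circ$, Lemma 1 yields a trap in that ball. ∎

## D Proof of Theorem 3

Write $E=e_1e_1^\top$, $w=W_{11}$ and $T=W^*+\varepsilon(w-1)E$, so that $G=W-T$. If $W$ has rank one with singular vectors $u,v$, the augmented column space contains $u$ and $Tv$. The analogous statement holds for rows. Equation (3) reads

$$\widehat W=W-h\Pi_WG-b(\omega)(\Pi_WG)_{11}\,\Pi_WE, \tag{8}$$

where $\omega=\|\Pi_WE\|^2$ and $b(\omega)=(\Phi(1-\varepsilon\omega)-h)/\omega$. The function $b$ is a polynomial of size $O(\varepsilon)$ on $[0,1]$, with $b(1)=\beta$. Put

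$$h_1=(1-\varepsilon)(h+\beta)=1-(1-\lambda+\lambda\varepsilon)^{s_*}\in(0,h).$$

By (8), $\|\widehat W-(1-h)W\|\le K_0\varepsilon\|W\|+O(1)$, where $K_0$ depends only on $\lambda$ and $s_*$. Choose $\varepsilon\le1/4$ small enough that $\beta\le1-h$, and that for all large rank-one $W$, truncation selects rank one with a simple top singular value.

We first analyze the leading $2\times2$ block. We then show that runs with large initializations approach it.

### D.1 Dynamics in the leading block

Consider

$$W=\begin{pmatrix}w&\delta y\\ \delta x&\delta^2xy/w\end{pmatrix}\oplus0,\qquad w\ge\tfrac12,\quad 0\le x,y\le2.$$

Computing the determinant of $[u\mid Tv]$ in this block shows that $W$ is regular if

$$\pi(w,x,y)=w-x\big(1+\varepsilon(w-1)\big)+\delta^2y(2-x/w)$$

and $\pi(w,y,x)$ are nonzero. In that case, within the block,

$$\widehat W=(1-h)W+h\big(W^*+\varepsilon'(w-1)E\big),\qquad \varepsilon'=1-h_1/h<\varepsilon. \tag{9}$$

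The strict inequality follows from $\beta>0$.

Let $\psi$ be the map of $(w,x,y)$ given by (9) followed by $\mathcal T_1$. Changing the $(2,2)$ entry of $\widehat W$ by $O(\delta^2)$ makes it rank one, so the discarded part has norm $O(\delta^2)$. For small $\delta$, this is below the tolerance. The discarded part is normal at $W^+$, so it equals

$$\ell\binom{-\delta x^+/w^+}{1}\binom{-\delta y^+/w^+}{1}^{\!\top},\qquad \ell=O(\delta^2). \tag{10}$$

Consequently, uniformly in $w\ge1/2$,

$$\psi(w,x,y)=\big(w-h_1(w-1),\ x-h(x-1),\ y-h(y-1)\big)+O(\delta^2). \tag{11}$$

The off-diagonal entries of $W^+$ are analytic in $(w,x,y,\delta)$ and vanish at $\delta=0$. Hence $\psi$ extends analytically to $\delta=0$, and the remainder in (11) tends to zero in $C^1$ on compact sets.

For small $\delta$, $\psi$ preserves the conditions $|x-1|,|y-1|\le\delta$. It is also a contraction of the box $[\frac12,2]\times[1-\delta,1+\delta]^2$ into itself. Its fixed point $W^\circ$ has coordinates $(w^\circ,x^\circ,x^\circ)=(1,1,1)+O(\delta^2)$, where we used symmetry and uniqueness.

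At this fixed point, the diagonal entries of (10) give

$$\ell=h\delta^2\big(2-(x^\circ)^2/w^\circ\big)>0,\qquad h_1(1-w^\circ)=\ell(\delta x^\circ/w^\circ)^2>0.$$

Also, $\widehat Wv$ is parallel to $u$. By (9), $\pi$ therefore vanishes at $W^\circ$ when $\varepsilon$ is replaced by $\varepsilon'$. Its actual value is

$$\pi^\circ=x^\circ(\varepsilon-\varepsilon')(1-w^\circ)>0.$$

Thus $W^\circ$ is regular. By Lemma 2, it is a trap in the full manifold $\mathcal M_1$, for every $Z$.

Now start in the block with $w\ge2$ and $|x-1|,|y-1|\le\delta$. While $w\ge2$, both regularity expressions are at least

$$(1-\varepsilon)(w-1)-\delta w-O(\delta^2)>0.$$

At the first iterate with $w<2$, we have $w\ge2-h_1-O(\delta^2)$. That iterate lies in the cone

$$|x-x^\circ|,\ |y-x^\circ|\le\tfrac14(w-w^\circ).$$

Since $1-h_1>1-h$, the $C^1$ form of (11) makes this cone invariant within the box. On the box,

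$$\partial_w\pi\ge\tfrac12,\qquad |\partial_x\pi|+|\partial_y\pi|\le\tfrac32.$$

So both regularity expressions remain at least $\pi^\circ$. The run is regular throughout, follows $\psi$, and converges to $W^\circ$.

Each round along this run is continuous in $\mathcal M_1$, and $W^\circ$ is a trap. We have proved the following, with $\delta$ chosen independently of $Z$.

> **(∗)** Every such starting point has a neighborhood in $\mathcal M_1$ from which runs keep rank one and converge within $3\delta$ of $E$.

### D.2 Initial alignment

Because the tolerance is relative, dividing the run by $\alpha$ gives the run from $Y$ with target $W^*/\alpha$.

For target zero and $w>0$, we have $Tv=\varepsilon wv_1e_1\ne0$, and likewise for rows. Hence $\Pi_WE=E$ and

$$\widehat W=(1-h)W+(h-h_1)wE.$$

For nearby iterates and small targets, $\Pi_WE$ is close to $E$ for every basis completion. By (8), any fixed number of rescaled rounds therefore converges to the zero-target run, provided that run keeps $w>0$.

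Let $Y^t$ be the normalized zero-target iterates, and put $\gamma=(h-h_1)/(1-h)$. Among unit rank-one matrices, $Y^{t+1}$ maximizes the inner product with $Y^t+\gamma Y^t_{11}E$. Comparison with $Y^t$ gives

$$\gamma Y^t_{11}(Y^{t+1}_{11}-Y^t_{11})\ge\tfrac12\|Y^{t+1}-Y^t\|^2.$$

Thus $Y^t_{11}$ is positive and nondecreasing, and the steps tend to zero.

A limit point $uv^\top$ then has $u_1v_1>0$, and $(u,v)$ is a singular pair of $uv^\top+\gamma u_1v_1E$. This forces $uv^\top=E$. Consequently, after a fixed number of rounds and for large $\alpha$, the actual run is as close in direction to $E$ as we wish, with $w$ of order $\alpha$.

### D.3 Approach to the leading block

Let $\xi,\zeta\perp e_1$ be the remaining parts of the first column and row of $W$. Define

$$d=\|\xi-\delta e_2\|+\|\zeta-\delta e_2\|,\qquad \theta=(1+d)/w.$$

Constants may now depend on the loss and the hyperparameters, but not on $\alpha$.

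**One round.** Suppose $w>0$ and $\theta$ is small, and write $\simeq$ for equality up to $O(w\theta^2)$. Put $P=\widetilde U\widetilde U^\top$ and $P'=\widetilde V\widetilde V^\top$. We have

$$G=G_{11}E+O(w\theta),\qquad Ge_1=G_{11}e_1+\xi-\delta e_2,\qquad G_{11}=(1-\varepsilon)(w-1).$$

Both $v$ and $P'e_1$ have the form $e_1+z$, with $\|z\|=O(\theta)$ and $z_1=O(\theta^2)$. For such $z$, we have $Gz\simeq0$. Since $PGv=Gv$, it follows that

$$(\Pi_WG)e_1\simeq Ge_1,\qquad G_{11}Pe_1\simeq G_{11}e_1+(I-P)(\xi-\delta e_2).$$

Insert these relations and $\omega=1+O(\theta^2)$ into (8). This gives

$$\widehat We_1\simeq\big(w-h_1(w-1)\big)e_1+\delta e_2+\big[(1-h)I-\beta(I-P)\big](\xi-\delta e_2).$$

The matrix in brackets has spectral norm at most $1-h$. The first row satisfies the analogous relation.

Moreover, $\widehat W=(1-h_1)wE+O(w\theta)$, so truncation changes its first row and column by only $O(w\theta^2)$. Therefore

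$$w^+=(1-h_1)w+O(1+d),\qquad d^+\le(1-h)d+O\big(\theta(1+d)\big). \tag{12}$$

**Many rounds.** Fix $h_1<h_2<h_3<h$. By (12), there are $\theta_0,K>0$ such that $\theta\le\theta_0$ implies

$$(1-h_2)w\le w^+\le(1-h_1/2)w,\qquad d^+\le(1-h_3)d+h_3K/w.$$

Using D.2, restart the clock at an iterate with $d_0/w_0\le\theta_0/2$, where $w_0\to\infty$ as $\alpha\to\infty$. Fix a large constant $\Sigma$, and let $t_*$ be the first time with $w_{t_*}<\Sigma$. Induction gives

$$d_t\le\frac{\theta_0}2\left(\frac{1-h_3}{1-h_2}\right)^tw_t+\frac K{w_t}\qquad(t\le t_*).$$

For large $\Sigma$, this bound itself ensures $\theta_t\le\theta_0$ before $t_*$, which closes the induction.

Fix any $\Sigma'>\Sigma$. The time needed to reach $w_t\le\Sigma'$ tends to infinity with $\alpha$. For large $\alpha$, we thus have

$$d_t\le2K/w_t\qquad\text{whenever }t\le t_*\text{ and }w_t\le\Sigma'. \tag{13}$$

**The remaining coordinates.** Let $\xi',\zeta'$ denote coordinates $3,\dots,n$ of $\xi,\zeta$. Consider a round before $t_*$ in the range (13). Take the first two coordinates of

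$$We_1,\qquad T(e_1+\zeta/w),\qquad W^+e_1,$$

and divide them by $w$ and $\delta$, respectively. Up to $O(1/w)$, the results are $(1,1)$, $(\varepsilon,1)$ and $(1-h_1,1)$.

The first two vectors are therefore independent and span the augmented column space, which contains the third. Solving for the coefficients gives $1-h-\beta+O(1/w)$ and $h+\beta+O(1/w)$. In the remaining coordinates, this linear relation reads

$$(\xi')^+=\big(1-h-\beta+O(1/w)\big)\xi'+\big(h+\beta+O(1/w)\big)Z\zeta'/w.$$

The row relation is analogous, and all constants are independent of $\Sigma'$. For large $\Sigma$, the sum $\|\xi'\|+\|\zeta'\|$ is therefore nonincreasing in these rounds.

By (13), this sum starts at $O(1/\Sigma')$. Since $\Sigma'$ is arbitrary, its value at $t_*$ tends to zero as $\alpha\to\infty$.

Choose $\Sigma$ also large enough that $w_{t_*}\ge2$ and $d_{t_*}\le\delta^2$. The iterates at time $t_*$ are bounded, and each of their limit points as $\alpha\to\infty$ is a starting point covered by (∗). Hence (∗) applies to the run for every sufficiently large $\alpha$. ∎

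## E Proof of Theorem 5

We first show that in all three cases

$$\|\widehat W-W+\bar h\Pi_WG\|\le\tfrac{\bar h}2\|\mathcal P_WG\|. \tag{14}$$

In cases (a) and (b), the left side is zero.

In case (c), put $g=\mathcal P_WG$. Each local step equals $-\lambda g$ plus a term of norm at most $\lambda L\|X_c^j-W\|$. Induction gives

$$\|X_c^j-W\|\le L^{-1}\big((1+\lambda L)^j-1\big)\|g\|.$$

Summing the error terms, we obtain

$$\|X_c^{s_*}-W+\bar hg\|\le\frac{(1+\lambda L)^{s_*}-1-\bar hL}{L}\|g\|\le\bar h^2L\|g\|.$$

Averaging and adding the corner step proves (14).

At a fixed point, the discarded part $\widehat W-W^\circ$ is normal to $\mathcal M_r$. Projecting (14) onto the tangent space gives $\|\mathcal P_{W^\circ}G\|\le\frac12\|\mathcal P_{W^\circ}G\|$. Thus $W^\circ$ is critical.

Now let $W^\circ$ be a trap with invertible Riemannian Hessian, and assume $G=\nabla\mathcal L(W^\circ)\ne0$. Let $(a,b)$ be a top singular pair of $G$, and let $(u,v)$ be a singular pair of $W^\circ$ with positive singular value. Since $G$ is normal, $a\perp u$ and $b\perp v$.

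The matrix $X=av^\top+ub^\top$ is tangent. By invertibility of the Hessian, there is a curve $W_\gamma\in\mathcal M_r$ through $W^\circ$ with

$$\mathcal P_{W_\gamma}\nabla\mathcal L(W_\gamma)=\gamma X+o(\gamma).$$

Along a sequence $\gamma\to0$, the two augmented basis projectors converge and define a limiting projection $\Pi$. Since $\Pi_{W_\gamma}$ fixes the tangent gradient, $\Pi X=X$. The limiting spaces therefore contain $a$ and $b$, and so $\|\Pi G\|\ge\|G\|_2$.

By (14), $\widehat W_\gamma\to W^\circ-\bar h\Pi G$. Stability gives $W_\gamma^+\to W^\circ$. Passing to the limit in the truncation inequality yields $\bar h\|\Pi G\|\le\vartheta$.

For a relative tolerance, the same limit gives $\bar h\|\Pi G\|\le\tau(\|W^\circ\|+\bar h\|\Pi G\|)$, which rearranges to the stated bound. ∎
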